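# Back-and-Forth Descent for Semi-Dual Unbalanced Quadratic Optimal Transport: Global Convergence for Bounded Densities and Exponential Rates in the Regular Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Sobolev gradient descent on the semi-dual of quadratic optimal transport when each step is followed by Legendre transforms and by no projection. This is the back-and-forth method of Jacobs and Léger, whose known guarantees rest on unverified bounds along the iterates. We work on the torus or on a cube, in any dimension, for balanced transport and for unbalanced transport with a class of smooth entropies that contains Kullback–Leibler. For all bounded densities, we prove convergence from every initialization at rate $O(k^{-1/3})$, with small decreasing steps. If the densities are also bounded from below and the optimal map is bi-Lipschitz, we prove exponential convergence with a small constant step. Nothing is assumed on the regularity of the iterates, whose gradients may have infinite Sobolev norm. The exponential rate persists on grids of small mesh $h$, uniformly in $h$, down to an error $O(h^2)$. Under the same assumptions and for $d\ge2$, this gives an estimator of the transport map with squared error $O((\log n/n)^{2/d})$, computed from $n$ samples in $O(n\log n)$ operations.

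## 1. Introduction

The semi-dual formulation turns optimal transport (OT) into the minimization of a convex functional $J$ of a single potential. Vacher & Vialard (2023) extended it to unbalanced optimal transport (UOT) and bounded its Bregman divergence between any two regular potentials. From these global bounds they derived a variable metric scheme. It converges at rate $1/k$ over strongly convex potentials, and exponentially over smooth and strongly convex potentials in the balanced case. The regularity of the iterates is enforced by a constraint, so each step is a convex program that costs $O(n^3)$ operations for $n$ points. They asked whether the unbalanced rate can be exponential, and for a cheaper model with the same qualities.

One of their motivations was the back-and-forth method of Jacobs & Léger (2020), which has no such constraint. An iteration consists of pushforwards, Poisson equations with constant coefficients, and Legendre transforms. On a grid with $N$ points it costs $O(N\log N)$, and few iterations are needed in practice.

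To our knowledge, this method has not been proved to converge. The descent estimates of Jacobs & Léger (2020) and Jacobs et al. (2021) assume Hessian bounds on the iterates. Kim et al. (2025a) impose such bounds by a projection. Kim et al. (2025b) obtain a $k^{-1/2}$ rate for a related scheme, assuming that the Sobolev norms of its gradients stay bounded. These hypotheses are restrictive: in dimension $d\ge2$, there are convex potentials arbitrarily close to the optimum at which the gradient of $J$ has infinite Sobolev norm.

In this article, we show that neither the projection nor these hypotheses are needed. We first prove a global stability estimate between two nonsmooth potentials. We then use it to obtain a descent lemma, in which the smoothness of $J$ is replaced by a sign condition: the singular part of the Sobolev gradient is superharmonic. For bounded densities, this gives global convergence at a polynomial rate. For densities that are also bounded from below, the unconstrained iterates reach the value of the best smooth and strongly convex potential at an exponential rate, in both the balanced and unbalanced cases. The proofs treat the continuum and the grid together, which leads to a quasi-linear time estimator of bi-Lipschitz transport maps.

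**Assumptions and notations.** We work on the torus; Section 7.1 deduces the case of a cube. The mesh $h$ is either $0$ or the inverse of an integer. We set $L=\mathbb R^d$ if $h=0$ and $L=h\mathbb Z^d$ otherwise. Let $X=L/\mathbb Z^d$, and let $dx$ be the translation invariant measure on $L$ that gives mass one to $X$. Functions on $X$ are identified with periodic functions on $L$.

We write $\|\cdot\|$ and $\|\cdot\|_\mu$ for the norms of $L^2(X,dx)$ and $L^2(\mu)$, and we set $\langle u,\sigma\rangle=\int u\,d\sigma$ and $q(x)=|x|^2/2$. For $h=0$, $\Delta$ is the Laplacian and $\mathcal E(u,w)=\int_X\nabla u\cdot\nabla w\,dx$. For $h>0$,
$$\Delta u(x)=h^{-2}\sum_{i=1}^d\big(u(x+he_i)+u(x-he_i)-2u(x)\big),$$
and $\mathcal E$ is defined with forward differences. We put $\mathcal E(u)=\mathcal E(u,u)$ and $P_s=e^{s\Delta}$. A *map* $S$ is always Borel, with $S-\mathrm{id}$ bounded and periodic. The constants $c$, $C$ and those hidden in $\lesssim$ never depend on $h$.

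## 2. The Unconstrained Semi-dual

### 2.1. Semi-dual formulation

Let $\mu,\nu$ be positive measures on $X$ and let $\phi^*$ be the conjugate of an entropy function.

**Assumption 2.1.**

(i) Either $\phi^*=\mathrm{id}$ and $\mu(X)=\nu(X)$ (the *balanced* case), or $\phi^*$ is $C^2$ with positive first and second derivatives, $\phi^*(0)=0$, $\phi^*(r)\ge r$ and $\phi^*(r)/r\to\infty$ as $r\to+\infty$ (the *unbalanced* case).

(ii) We have $\mu,\nu\le B\,dx$, and both masses are at least $1/B$.

(iii) We have $\mu,\nu\ge dx/B$.

Conditions (i) and (ii) are in force throughout, and (iii) is used only where stated. The penalty $\rho\,\mathrm{KL}$, for which $\phi^*(r)=\rho(e^{r/\rho}-1)$, satisfies (i).

A *potential* is a lower semicontinuous function $z:L\to(-\infty,+\infty]$, not identically infinite, such that $z-q$ is periodic. Its conjugate and its Fenchel–Young gap are
$$z^*(y)=\max_{x\in L}\,\{x\cdot y-z(x)\},\qquad \Gamma_z(x,y)=z(x)+z^*(y)-x\cdot y\ge0 .$$
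We call $z$ *closed* if $z=z^{**}$. We denote by $S_z:L\to L$ any map that selects a maximizer above, and we put $T_z=S_{z^*}$. All results hold however ties are broken. If $h=0$ and $z$ is closed, then $S_z=\nabla z^*$ and $T_z=\nabla z$ almost everywhere.

The semi-dual problem (Vacher & Vialard, 2023, Proposition 2.3), here in periodic form, is to minimize over closed potentials
$$J(z)=\langle\phi^*(z-q),\mu\rangle+\langle\phi^*(z^*-q),\nu\rangle .$$
Its negative subgradient is the residual
$$\sigma_z=(S_z)_\#(b_z\nu)-a_z\mu,\qquad a_z=(\phi^*)'(z-q),\quad b_z=(\phi^*)'(z^*-q).$$

For $M\ge1$, let $C_M$ be the set of $M$-smooth and $1/M$-strongly convex functions $\zeta$ on $\mathbb R^d$ such that $\zeta-q$ is periodic. For $\zeta\in C_M$, the conjugate in $\zeta^*$, $\Gamma_\zeta$ and $J(\zeta)$ is always taken over $\mathbb R^d$. The algorithm never uses $C_M$, which serves only for comparison.

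### 2.2. Stability estimates

Let $z,z'$ be closed potentials, and set
$$H(z,z')=J(z)-J(z')-\langle z-z',a_{z'}\mu\rangle-\langle z^*-z'^*,b_{z'}\nu\rangle .$$
This quantity vanishes in the balanced case. In the unbalanced case, Taylor's formula makes it comparable to $\|z-z'\|_\mu^2+\|z^*-z'^*\|_\nu^2$ on bounded sets of potentials. This is the extra convexity observed by Vacher & Vialard (2023).

Since $(z^*-z'^*)(y)=\Gamma_z(S_{z'}y,y)-(z-z')(S_{z'}y)$, the Bregman divergence of $J$ is
$$\Delta_J(z,z'):=J(z)-J(z')+\langle z-z',\sigma_{z'}\rangle=\int\Gamma_z(S_{z'}y,y)\,b_{z'}(y)\,d\nu(y)+H(z,z').\tag{1}$$
The identity also holds for $z\in C_M$. If $z$ is smooth, its right-hand side controls $\|S_z-S_{z'}\|_\nu^2$. The next result replaces smoothness by closeness to a Lipschitz map.

**Proposition 2.2.** *Let $z$ be a closed potential, $S':L\to L$ a map and $S_0:\mathbb R^d\to\mathbb R^d$ an $M$-Lipschitz map, with $M\ge 1$. For all $\varepsilon\in(0,1]$,*
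$$\|S'-S_z\|_\nu^2\lesssim\frac1\varepsilon\int\Gamma_z(S'y,y)\,d\nu(y)+\varepsilon\|S_z-S_0\|^2+\frac{h^2}{\varepsilon},$$
*with a constant that depends only on $(d,B,M)$.*

The proof is in Section 6.2. For $h=0$ and bounded potentials, optimizing $\varepsilon$ gives
$$\|\nabla z^*-\nabla z'^*\|_\nu^2\lesssim\Delta_J(z,z')+\|\nabla z^*-S_0\|\,\Delta_J(z,z')^{1/2}.$$
Hölder error bounds for nonsmooth maps are known (Cazelles et al., 2026; Ford, 2026), as is the idea of averaging the oscillation of a subdifferential over small balls (Carlier et al., 2025). What we add is the factor $\|\nabla z^*-S_0\|$. It makes both sides quadratic in the error near a regular solution, which an exponential rate requires.

## 3. A Convergent Algorithm without Projection

Let $z$ be a closed potential, $\sigma=\sigma_z$ and $m=\sigma(X)$. The descent direction $v$ solves
$$-\Delta v=\sigma-m\,dx,\qquad \int_X v\,dx=m .$$
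Formally, $v$ is the negative gradient of $J$ for the squared norm $\mathcal E(u)+(\int u)^2$. We take its lower semicontinuous version
$$v(x)=m+\int_0^\infty\big(P_s\sigma(x)-m\big)\,ds\ \in(-\infty,+\infty].$$
A *step of size $\tau$* is
$$z_+=(z+\tau v)^{**}.\tag{2}$$
The *mirrored step* is the same operation with $(z,\mu)$ and $(z^*,\nu)$ exchanged. Alternating the two gives the back-and-forth method. Below, $z_{k+1}$ is obtained from $z_k$ by either step, in any order.

The usual analysis measures progress by $\mathcal E(v)+m^2$. For $h=0$ and $d\ge2$, this is infinite whenever $(S_z)_\#\nu$ has an atom. We use instead the energy $E$ of an inf-convolution of $v$.

**Proposition 3.1 (Descent lemma).** *Let $K,M\ge1$. There are $c,C>0$, depending only on $(d,\phi,B,K,M)$, with the following property. For every closed potential $z$ with $\|z-q\|_\infty\le K$, there is a finite number $E\ge m^2$ such that:*

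*(a) For every $M$-Lipschitz map $S_0$, every $\varepsilon\in(0,1]$ and every $\tau\in(0,c\varepsilon]$,*
$$J(z_+)\le J(z)-\frac\tau4E+C\tau\Big(\varepsilon\|S_z-S_0\|^2+\frac{h^2}\varepsilon\Big).$$

*(b) Let $e$ be Lipschitz on $X$ and let $\ell\ge0$ satisfy $e(x+p)-e(x)\le\ell(x)|p|+M|p|^2/2$ for all $x,p\in L$. For $0<\varepsilon\le1/(2M)$,*
$$\langle e,\sigma\rangle\le m\int_Xe\,dx+C\Big(\varepsilon\|\ell\|^2+\frac{E+h^2}\varepsilon\Big).$$

The proof is in Section 6.3. Part (a) shows that a step gains a multiple of $E$. Part (b) shows that $E$ still controls the residual, as a squared dual norm would. Our first consequence requires no regularity of the solution.

**Theorem 3.2 (Bounded densities).** *Assume (i)–(ii), and let $z_0$ be closed with $\|z_0-q\|_\infty\le K$. Then $J$ has a minimizer $\bar z$. There are $\tau_*,C>0$, depending only on $(d,\phi,B,K)$, such that the steps $\tau_k=\tau(k+1)^{-2/3}$, with $0<\tau\le\tau_*$, give*
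$$J(z_k)-\min J\le\frac{C}{\tau(k+1)^{1/3}}\qquad\text{as long as }\tau_k\ge h.$$
*If $h=0$, then moreover*
$$\|\nabla z_k-\nabla\bar z\|_\mu^2+\|\nabla z_k^*-\nabla\bar z^*\|_\nu^2\le C\,(J(z_k)-\min J)^{1/2}.$$

The proof is in Section 6.4. The supports may be disconnected and the optimal map may be discontinuous, as in shape matching.

For the main result, we measure errors by
$$d_\phi(z,\zeta)^2=\|T_z-\nabla\zeta\|^2+\|S_z-\nabla\zeta^*\|^2+\kappa\big(\|z-\zeta\|^2+\|z^*-\zeta^*\|^2\big),$$
where $\kappa=0$ in the balanced case and $\kappa=1$ otherwise.

**Theorem 3.3 (Exponential rate).** *Assume (i)–(iii) and let $K,M\ge1$. There are $c,C,\tau_*,h_*>0$, depending only on $(d,\phi,B,K,M)$, such that the following holds for $h\le h_*$ and a constant step $0<\tau\le\tau_*$. Let $z_0$ be closed and let $\zeta\in C_M$, with $\|z_0-q\|_\infty,\|\zeta-q\|_\infty\le K$. Then $G_k=J(z_k)-J(\zeta)$ satisfies*
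$$G_{k+1}+\frac\tau C\,d_\phi(z_k,\zeta)^2\le(1-c\tau)G_k+C\tau h^2 .\tag{3}$$
*In particular,*
$$J(z_k)-J(\zeta)\le(1-c\tau)^k\big(J(z_0)-J(\zeta)\big)+\frac Cc\,h^2 .$$

The proof is in Section 6.5. The potential $\zeta$ need not be optimal. Thus the unconstrained iterates compete with the best smooth and strongly convex potential, even when the true solution is irregular. Theorem 4.2 of Vacher & Vialard (2023) gives a guarantee of this type in the balanced case, by optimizing over the class at every step. Their result allows arbitrary measures and has a dimension-free rate. Ours needs density bounds and has constants that depend on $d$, but it removes the constraint and covers UOT.

**Corollary 3.4.** *Let $h=0$, assume (i)–(iii), and suppose that $J$ has a minimizer $\bar z\in C_M$. This holds for some $M$ if the densities are Hölder continuous. For every closed $z_0$, there is $c>0$ such that every sufficiently small constant step $\tau$ gives*
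$$c\,d_\phi(z_k,\bar z)^2\le J(z_k)-\min J\le(1-c\tau)^k\big(J(z_0)-\min J\big).$$

The proof is in Section 6.6.

*Remark 3.5.* The bounds on $J(z_k)$ come from one-step inequalities on the values of $J$. They remain true if $z_{k+1}$ is replaced by any closed potential with a smaller value. An exact line search therefore achieves both rates with no knowledge of $M$ or $B$.

## 4. A Quasi-linear Time Estimator

Let $\mu,\nu$ be probability densities on the torus, each observed through $n$ independent samples. Set
$$1/h=\big\lfloor(n/(16B\log n))^{1/d}\big\rfloor .$$
Let $\hat\mu,\hat\nu$ give to each grid point $x$ the empirical mass of the cell $x+[0,h)^d$. If their densities on the grid lie in $[1/(2B),2B]$, let $\hat z$ be the result of $k$ steps for $(\hat\mu,\hat\nu)$, started at $q$. Otherwise set $\hat z=q$.

**Algorithmic resolution.** The grid has $N=h^{-d}$ points. A conjugate and its maximizers are computed one coordinate at a time in $O(N)$ operations (Lucet, 1997). The pushforward costs $O(N)$, and the Poisson equation costs $O(N\log N)$ by the fast Fourier transform. We count real arithmetic operations, roundings and evaluations of $(\phi^*)'$.

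**Statistical behavior.** A logarithmic number of steps is enough.

**Theorem 4.1.** *Let $d\ge2$. Assume that $(\mu,\nu)$ satisfies (i)–(iii) and that the population semi-dual has a minimizer $\bar z\in C_M$. There are $\tau,A,n_0$, depending only on $(d,\phi,B,M)$, such that for $n\ge n_0$ the estimator given by $k=\lceil A\log n\rceil$ steps of size $\tau$ satisfies*
$$\mathbb E\big[d_\phi(\hat z,\bar z)^2\big]\lesssim\Big(\frac{\log n}n\Big)^{2/d}.$$
*It is computed in $O(n\log n)$ operations.*

The proof is in Section 6.7. Extending the estimated displacements, $\hat z-q$ and $\hat z^*-q$ as constants on cells gives the same bound in the population $L^2$ norms, because the targets are Lipschitz.

**Overall performance comparison.** Up to the logarithm, this is the minimax rate $n^{-2/d}$ known for bi-Lipschitz balanced maps on Euclidean domains (Hütter & Rigollet, 2021; Manole et al., 2024). For minimax results in UOT, see Ponnoprat et al. (2026).

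A squared error $\delta$ costs $\tilde O(\delta^{-d/2})$ operations, which up to logarithms is the cost of reading the sample. In the balanced case, Proposition 5.4 of Vacher & Vialard (2023) reports $\tilde O(\delta^{-\max(7,3d/2+1)})$ for their model and $O(\delta^{-2d-9})$ for Sinkhorn. Their own bound does not require the densities to be bounded from below on a torus or a cube.

## 5. Conclusion

For the quadratic cost and bounded densities, Legendre transforms suffice to make Sobolev gradient descent on the semi-dual converge. With positive lower bounds on the densities and a bi-Lipschitz solution, the rate is exponential and independent of the mesh.

We have not optimized the exponent $1/3$ or the dependence of the constants on $d$ and $M$. Our grid scheme pushes mass to exact discrete maximizers, so interpolated pushforwards and heuristic step rules would need a separate analysis. Exponential convergence for densities supported on proper convex subsets, and other costs, remain open.

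## 6. Proofs

### 6.1. Preliminary lemmas

**Lemma 6.1.** *For every potential $z$, the function $z^*-q$ is $\sqrt d/2$-Lipschitz, has oscillation at most $d/8$, and has maximum $-\min(z-q)$. Also $|S_z-\mathrm{id}|_\infty\le1/2$. If $z$ is closed, then $\|z-q\|_\infty=\|z^*-q\|_\infty$. In the unbalanced case, this norm is bounded on every sublevel set of $J$, in terms of the level and $(d,\phi,B)$.*

*Proof.* Put $f=z-q$ and $g=z^*-q$. Then $g(y)=\max_x\{-f(x)-|x-y|^2/2\}$. By periodicity, a maximizer satisfies $|x-y|_\infty\le1/2$, and $|x-y|$ may be replaced by the distance on the torus. This gives the first claims.

If $z$ is closed, we also have $\max f=-\min g$, so both norms equal some $N$. By symmetry, assume $\max f=N$. If $N\ge d/8$, then $J(z)\ge\phi^*(N-d/8)/B-BN$, which tends to infinity with $N$. ∎

In the balanced case, adding a constant to $z$ changes neither $J$ nor $\sigma_z$, and it commutes with the steps. We may then always assume $\|z-q\|_\infty\le d/8$, so sublevel sets are bounded in both cases.

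Let $Q(y,r)=\{y'\in L:|y'-y|_\infty\le r\}$ and $\mathcal MF(y)=\sup_{r>0}\operatorname{avg}_{Q(y,r)}|F|$. The measure of these cubes is doubling, uniformly in $h$. The Hardy–Littlewood theorem therefore gives $\|\mathcal MF\|\le C_d\|F\|$ for periodic $F$.

We use that the zero set of $\Gamma_z$ is monotone: two of its points satisfy $(x-x')\cdot(y-y')\ge0$. Monotonicity spreads a large displacement over a ball of comparable radius, an observation that underlies the $L^\infty$ estimates of Bouchitté et al. (2007) and Goldman & Otto (2020). We need the following version.

**Lemma 6.2.** *Let $z$ be a potential, $S_0$ an $M$-Lipschitz map with $M\ge1$, and $F=|S_z-S_0|$. Suppose that $\Gamma_z(x,y)=0$, and put $D=|x-S_0y|$. If $y_1\in L$ and $|y_1-y|_\infty\le A(D+h)$, then*
$$D\le C_{d,M,A}\big(\mathcal MF(y_1)+h\big).$$

*Proof.* Let $r=D/(9M)$. We may assume $r>2\sqrt d\,h$. Put $u=(x-S_0y)/D$, and let $y'\in L$ satisfy $|y'-y-ru|\le r/2$. Then $u\cdot(y'-y)\ge r/2$ and $|y'-y|\le3r/2$. By monotonicity,
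$$(S_zy'-S_0y')\cdot(y'-y)\ge(x-S_0y')\cdot(y'-y)\ge\frac{Dr}2-\frac{9Mr^2}4=\frac{Dr}4 .$$
Hence $F(y')\ge D/6$. These points form a set of measure at least $c_dr^d$ inside $Q(y_1,(2A+1)D)$, and that cube has measure at most $C_{d,A}D^d$. ∎

**Lemma 6.3 (Local scale).** *With $F$ as in Lemma 6.2, define*
$$R(y)=h+\sup_{y'\in L}\Big\{F(y')-\tfrac14|y-y'|_\infty\Big\}.$$
*Then $R$ is periodic and $1/4$-Lipschitz for $|\cdot|_\infty$, we have $R\ge F+h$, and*
$$\|R\|^2\le C_{d,M}(\|F\|^2+h^2).\tag{4}$$
*Moreover, every periodic Borel function $\Phi\ge0$ that vanishes on $\{R=0\}$ satisfies*
$$\int_X\Phi\,dy\le C_d\int_{X\cap\{R>0\}}\Big(\operatorname*{avg}_{Q(y,R(y))}\Phi\Big)\,dy.\tag{5}$$

*Proof.* Only points with $|y-y'|_\infty\le4F(y')$ matter in the supremum. For them, Lemma 6.2 applied to $(S_zy',y')$ gives $F(y')\lesssim\mathcal MF(y)+h$. The maximal inequality yields (4).

By Fubini's theorem and periodicity, the integral on the right of (5) equals
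$$\int_X\Phi(u)\int_{L\cap\{R>0\}}\frac{\mathbf 1\{|y-u|_\infty\le R(y)\}}{|Q(y,R(y))|}\,dy\,du .$$
If $R(u)>0$ and $y\in Q(u,R(u)/2)$, then $\frac78R(u)\le R(y)\le\frac98R(u)$. By doubling, the inner integral is at least $c_d$. ∎

**Lemma 6.4.** *If $z$ is closed and $\zeta\in C_M$, then $\|T_z-\nabla\zeta\|^2\le C_{d,M}(\|S_z-\nabla\zeta^*\|^2+h^2)$.*

*Proof.* Take $S_0=\nabla\zeta^*$. For $x\in L$, let $y=T_zx$ and $D=|x-S_0y|$. Then $\Gamma_z(x,y)=0$ and $|y-\nabla\zeta(x)|\le MD$. Let $y_1(x)$ be $\nabla\zeta(x)$, rounded down to the grid if $h>0$. Lemma 6.2 gives
$$|T_zx-\nabla\zeta(x)|\lesssim\mathcal MF(y_1(x))+h .$$
Since $\nabla\zeta$ has an $M$-Lipschitz inverse, $(y_1)_\#dx\le C_{d,M}\,dx$ on $X$. For $h>0$ this says that the fibers of $y_1$ have bounded cardinality. We conclude with the maximal inequality. ∎

### 6.2. Proposition 2.2

Write $S=S_z$, and let $R$ be given by Lemma 6.3. Call $s>0$ *admissible* if $se_1\in L$. For $r>0$, let $\lceil r\rceil_h\in[r,r+h]$ be the smallest admissible number not below $r$. For admissible $s$, put
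$$\omega_s(y)=\sum_{i=1}^d\big(S_i(y+se_i)-S_i(y-se_i)\big).$$
Each $S_i$ is nondecreasing in the direction $e_i$, so $\omega_s$ is nonnegative and nondecreasing in $s$. Comparing $S$ with $S_0$ gives
$$\omega_s(y)\le A(s+R(y)),\qquad A=3dM .$$

**Pointwise bound.** Fix $x,y\in L$, and put $\delta=|x-Sy|$ and $\Gamma=\Gamma_z(x,y)$. For $y'\in L$, we have $z(x)\ge x\cdot y'-z^*(y')$ and $z^*(y)\ge z^*(y')+Sy'\cdot(y-y')$. Hence $\Gamma\ge(x-Sy')\cdot(y'-y)$. The choices $y'=y\pm se_i$ give
$$S_i(y-se_i)-\Gamma/s\le x_i\le S_i(y+se_i)+\Gamma/s .$$
Since $S_i(y)$ lies between $S_i(y-se_i)$ and $S_i(y+se_i)$, we obtain
$$\delta\le d\,\Gamma/s+\omega_s(y).\tag{6}$$

If $\delta>8AR(y)$, take $s=\lceil\delta/(4A)\rceil_h$. As $h\le R(y)$, we have $\omega_s(y)\le\delta/2$, and (6) gives $\delta^2\le8Ad\,\Gamma$.

If $0<\delta\le8AR(y)$, take $s=s(y):=\lceil\varepsilon R(y)\rceil_h$ and multiply (6) by $8AR(y)$. In all cases,
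$$\delta^2\le8A\big(d\,\Gamma/\varepsilon+\Theta(y)\big),\qquad\Theta(y)=R(y)\,\omega_{s(y)}(y),\tag{7}$$
with $\Theta=0$ on $\{R=0\}$.

**Integral of $\Theta$.** Fix $y_0$ with $r=R(y_0)>0$. On $Q(y_0,r)$ we have $R\le2r$ and $s(y)\le s_1:=\lceil2\varepsilon r\rceil_h\le3r$.

For a nondecreasing function $p$ on $\mathbb R$ or $h\mathbb Z$, telescoping gives
$$\int_{[u_0,u_1]}\big(p(u+s_1)-p(u-s_1)\big)\,du\le2s_1\big(p(u_1+s_1)-p(u_0-s_1)\big).$$
Apply this to $S_i$ on each segment of $Q(y_0,r)$ parallel to $e_i$. Such a segment has measure at least $r$. Since $|S-S_0|\le2r$ on $Q(y_0,4r)$, the last increment is at most $12Mr$. Therefore
$$\operatorname*{avg}_{Q(y_0,r)}\Theta\lesssim rs_1\lesssim\varepsilon r^2+rh\lesssim\varepsilon r^2+h^2/\varepsilon .$$
By (5) and (4), $\int_X\Theta\,dy\lesssim\varepsilon\|S-S_0\|^2+h^2/\varepsilon$. It remains to integrate (7), with $x=S'y$, against $\nu\le B\,dy$. ∎

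### 6.3. Proposition 3.1

Write $S,a,b$ for $S_z,a_z,b_z$. By Lemma 6.1, the weights $a,b$ lie between two positive constants. Fix a constant $B_1\ge1$ such that $B\|a\|_\infty+|m|\le B_1$.

**Step 1: the direction $v$.** We have $P_s\sigma-m\ge-B_1$ for all $s>0$. The Fourier mode $j$, taken with $|j|_\infty\le1/(2h)$ on the grid, has eigenvalue at least $16|j|^2$ for $-\Delta$. Hence $|P_s\sigma-m|\lesssim e^{-s}$ for $s\ge1$.

By Fatou's lemma and Tonelli's theorem, $v$ is lower semicontinuous and integrable, with mean $m$. It satisfies
$$-C\le\min v\le m,\qquad P_sv\le v+B_1s\quad\text{everywhere}.\tag{8}$$

**Step 2: truncation.** Let $t\in(0,1/B_1]$, to be fixed in Step 4. Define
$$w(x)=\min_{p\in L}\Big\{v(x+p)+\frac{|p|^2}{2t}\Big\},\qquad E=\mathcal E(w)+m^2,\qquad U=\int_X(v-w)\,dx .$$
Since $tw=q-(q+tv)^*$, the function $w$ is Lipschitz, and $\xi(x)=S_{q+tv}(x)-x$ is a minimizer in its definition. From (8) we get $\|w\|_\infty\le C/t$ and $0\le U\le C$, with $C$ independent of $t$.

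Inf-convolution preserves supersolutions (Jensen et al., 1988). Here it suffices to apply (8) to each translate of $v$ and to minimize, which gives
$$P_sw\le w+B_1s .$$

We claim that if $u$ is Lipschitz on $X$ and $\Delta u\le\Lambda$ for some $\Lambda\ge0$, in the sense of distributions when $h=0$, then
$$\langle u,\sigma\rangle\ge\mathcal E(u,w)+m\int_Xu\,dx-\Lambda U.\tag{9}$$
Indeed, on the grid or for smooth $u$,
$$\langle u,\sigma\rangle-m\int u=-\int v\,\Delta u=\mathcal E(u,w)-\int(v-w)\Delta u ,$$
and $v\ge w$. The general case follows by applying this to $P_su$, which converges to $u$ uniformly and in $H^1$ as $s\to0$.

**Step 3: the truncation removes little.** We prove that
$$U\le C_d\big(t\,\mathcal E(w)+h^2/t\big).\tag{10}$$
If $h=0$, then $\xi=-t\nabla w$ almost everywhere. If $h>0$, testing the definition of $w(x\pm he_i)$ with $p=\xi(x)\mp he_i$ gives
$$\pm\xi_i(x)\le t\,\frac{w(x)-w(x\pm he_i)}h+\frac h2 .$$
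In both cases, $\|\xi\|^2\le C_d(t^2\mathcal E(w)+h^2)$.

Let $R$ be the local scale of Lemma 6.3 for the potential $q+tv$ and $S_0=\mathrm{id}$. Then $R\ge|\xi|+h$, and $v=w$ on $\{R=0\}$. Fix $x$ with $r=R(x)>0$, put $x'=x+\xi(x)$, and consider on $L$ the function
$$V(y)=v(y)+\frac{|y-x|^2}{2t}-w(x).$$
It is nonnegative and vanishes at $x'$. Since $P_sq=q+ds$, inequality (8) gives
$$P_{r^2}V(x')\le(B_1+d/t)\,r^2\le(d+1)\,r^2/t .$$

The heat kernel on $L$ at time $r^2$, started at $x'$, is at least $c_dr^{-d}$ on $Q(x',2r)\supset Q(x,r)$. For $h=0$ this is explicit. For $h>0$ it follows, as $r\ge h$, from the local central limit theorem for the continuous-time simple random walk (Lawler & Limic, 2010, Chapter 2), together with positivity of the kernel when $r/h$ is bounded. Since $V\ge0$, we deduce that $\operatorname{avg}_{Q(x,r)}V\le C_dr^2/t$.

For $y\in Q(x,r)$ we have $|\xi(y)|\le2r$, and so
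$$w(x)\le v(y+\xi(y))+\frac{|y+\xi(y)-x|^2}{2t}\le w(y)+C_d\frac{r^2}t .$$
Thus $v-w\le V+C_dr^2/t$ on $Q(x,r)$, and the average of $v-w$ on this cube is at most $C_dR(x)^2/t$. Now (5) and (4) give (10).

**Step 4: the direction $v$ against the next residual.** Let $0<\tau\le1$ and $S_+=S_{z+\tau v}$. We have $z_+\le z+\tau v$ and $z_+^*=(z+\tau v)^*$. The Fenchel–Young inequality then shows that $z_+=z+\tau v$ at every point $S_+y$. In particular, $S_+$ is a valid selection for $z_+$.

Let $a_+,b_+,\sigma_+$ be the weights and the residual of $z_+$ for this selection. By Lemma 6.1 and (8), $\|z_+-q\|_\infty\le C$, so the new weights also lie between two positive constants. Put
$$N=\|S_+-S\|_\nu^2+\|a_+-a\|_\mu^2+\|b_+-b\|_\nu^2 .$$
We show that, for a suitable constant $t$,
$$\langle v,\sigma_+\rangle\ge E/4-C(N+h^2).\tag{11}$$
Until they are fixed below, constants do not depend on $t$ or on the parameter $\eta$.

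By the definition of $w$, we have $v(S_+y)\ge w(Sy)-|S_+y-Sy|^2/(2t)$. Hence
$$\langle v,\sigma_+\rangle\ge\int(w\circ S)\,b_+\,d\nu-\int w\,a_+\,d\mu-CU-CN/t .$$
Let $\eta\in(0,1]$ satisfy $\eta\|w\|_\infty\le1/4$. For real $r$, Young's inequality gives
$$rb_+\ge(r-\eta r^2)b-\frac{(b_+-b)^2}{4\eta b},\qquad ra_+\le(r+\eta r^2)a+\frac{(a_+-a)^2}{4\eta a}.$$
With $u=w-\eta w^2$, we obtain
$$\langle v,\sigma_+\rangle\ge\langle u,\sigma\rangle-C\eta\|w\|^2-CU-C(t^{-1}+\eta^{-1})N .$$

The function $r\mapsto r-\eta r^2$ is concave, with slope in $[1/2,3/2]$ on $[\min w,\max w]$. Therefore $\mathcal E(u,w)\ge\mathcal E(w)/2$. Jensen's inequality also gives $P_su\le u+2B_1s$, so $\Delta u\le2B_1$. By (9),
$$\langle u,\sigma\rangle\ge\tfrac12\mathcal E(w)+m\big(m-U-\eta\|w\|^2\big)-2B_1U .$$
The Poincaré inequality and $U\le C$ give $\|w\|^2\le\mathcal E(w)+(m-U)^2\le C(E+U)$. Altogether,
$$\langle v,\sigma_+\rangle\ge E/2-C_1(\eta E+U)-C(t^{-1}+\eta^{-1})N .$$
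Insert (10). Fix $t\le1/B_1$ with $C_1C_dt\le1/8$, and then a constant $\eta$ as above with $C_1\eta\le1/8$. This proves (11).

**Step 5: proof of (a).** We have $z_+-z\le\tau v$, with equality on the range of $S_+$. Hence $\langle z_+-z,\sigma_+\rangle\ge\tau\langle v,\sigma_+\rangle$. By (1) and (11),
$$J(z)-J(z_+)\ge\Delta_J(z,z_+)+\tau E/4-C\tau(N+h^2).$$
The last two terms of $N$ vanish in the balanced case, and are at most $CH(z,z_+)$ otherwise. Proposition 2.2 with $S'=S_+$, together with (1), gives
$$N\lesssim\Delta_J(z,z_+)/\varepsilon+\varepsilon\|S-S_0\|^2+h^2/\varepsilon .$$
If $\tau\le c\varepsilon$ with $c$ small, the total coefficient of $\Delta_J(z,z_+)\ge0$ is nonnegative. This proves (a).

**Step 6: proof of (b).** Let $\tilde e(x)=\max_{p\in L}\{e(x+p)-|p|^2/(2\varepsilon)\}$. This function is Lipschitz, and $-\Delta\tilde e\le d/\varepsilon$ because $\tilde e+q/\varepsilon$ is a supremum of affine functions. A maximizer $p$ satisfies
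$$0\le\tilde e(x)-e(x)\le\ell(x)|p|-\frac{|p|^2}{4\varepsilon}.$$
Thus $|p|\le4\varepsilon\ell(x)$ and $0\le\tilde e-e\le\varepsilon\ell^2$.

For $h=0$, it follows that $|\nabla\tilde e|\le4\ell$ almost everywhere. For $h>0$, testing with $p\mp he_i$ gives $\tilde e(x)-\tilde e(x\pm he_i)\le4h\ell(x)+h^2/(2\varepsilon)$, which we apply at both ends of each edge. In both cases,
$$\mathcal E(\tilde e)\lesssim\|\ell\|^2+h^2/\varepsilon^2 .$$

Since $\sigma\ge-a\mu$, we have $\langle e,\sigma\rangle\le\langle\tilde e,\sigma\rangle+C\varepsilon\|\ell\|^2$. Applying (9) to $-\tilde e$ gives
$$\langle\tilde e,\sigma\rangle\le\varepsilon\,\mathcal E(\tilde e)+\frac E\varepsilon+m\int_Xe\,dx+|m|\,\varepsilon\|\ell\|^2+\frac d\varepsilon U .$$
Finally $U\lesssim E+h^2$ by (10), as $t$ is now fixed. ∎

### 6.4. Theorem 3.2

A minimizer $\bar z$ exists by Lemma 6.1 and the Arzelà–Ascoli theorem. Since $J(\bar z)\le J(q)=0$, it is bounded in terms of $(d,\phi,B)$. Write $G(z)=J(z)-\min J$, and fix a constant $A_0\ge\max(1,G(z_0))$. Proposition 3.1 applies with uniform constants on $\{G\le A_0\}$. The assumptions are symmetric in $\mu$ and $\nu$, so it suffices to study the step (2).

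**One step.** Let $G=G(z)\le A_0$ and $e=\bar z-z$. Then $e$ is bounded and $\sqrt d$-Lipschitz, and $G\le\langle e,\sigma\rangle$ by (1). Part (b) of Proposition 3.1 and $|m|\le\sqrt E$ give
$$G\le C_1\big(\varepsilon+(E+h^2)/\varepsilon\big)\qquad\text{for }0<\varepsilon\le1/2,$$
where we may assume $C_1\ge A_0$. If $G>0$, take $\varepsilon=G/(2C_1)$. In all cases, $G^2\le4C_1^2(E+h^2)$.

Now use part (a) with $S_0=\mathrm{id}$ and $\varepsilon=\tau_k/c$. For $h\le\tau_k\le c$, we get
$$G(z_+)\le G-c_1\tau_kG^2+C_2\tau_k^2 .\tag{12}$$

**Induction.** Choose $\tau_*\le\min(1,c)$ such that $4c_1A_0\tau_*\le1$ and $C_2\tau_*\le c_1A_0^2$. The right-hand side of (12) is then nondecreasing in $G\in[0,2A_0]$, and it is at most $A_0$ at $G=A_0$. Hence the iterates stay in $\{G\le A_0\}$.

Let $A=C_3/\tau$, with $C_3$ so large that $A\ge A_0$ and $c_1\tau A^2-C_2\tau^2\ge A/3$. We show that $G(z_k)\le Aj^{-1/3}$, where $j=k+1$. This is true for $k=0$; suppose it holds for $k$.

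If $A(j+1)^{-1/3}\ge A_0$, it holds for $k+1$. Otherwise $Aj^{-1/3}\le2A_0$, and (12) gives
$$G(z_{k+1})\le Aj^{-1/3}-\tfrac13Aj^{-4/3}\le A(j+1)^{-1/3}.$$

**The maps.** Let $h=0$. The maximizer defining $\bar z^*(y)$ is unique for almost every $y$. For continuous periodic $u$, the envelope theorem and dominated convergence show that $s\mapsto J(\bar z+su)$ has derivative $-\langle u,\sigma_{\bar z}\rangle$ at $0$. Taking a biconjugate cannot increase $J$, so this function is minimal at $0$. Thus $\sigma_{\bar z}=0$ and $\Delta_J(z_k,\bar z)=G(z_k)$.

Proposition 2.2 with $S_0=\mathrm{id}$ gives $\|\nabla z_k^*-\nabla\bar z^*\|_\nu^2\lesssim G(z_k)/\varepsilon+\varepsilon$ for all $\varepsilon\in(0,1]$. We optimize $\varepsilon$ and argue symmetrically for $\nabla z_k$. ∎

### 6.5. Theorem 3.3

Fix a constant $A$ such that $J(z_0)\le A$ and $J(\zeta)\le A-1$. All constants below are uniform on $\{J\le A\}$, by Lemma 6.1. The class $C_M$ is stable under conjugation, so again it suffices to study (2).

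Let $z$ be closed with $J(z)\le A$. Put $G=J(z)-J(\zeta)$, $D=\Delta_J(\zeta,z)$ and $e=\zeta-z$. By (1),
$$G+D=\langle e,\sigma\rangle .$$
Strong convexity gives $\Gamma_\zeta(x,y)\ge|x-\nabla\zeta^*(y)|^2/(2M)$. With (1), (iii) and Lemma 6.4, this yields
$$\|S_z-\nabla\zeta^*\|^2+\kappa\|e\|^2\lesssim D,\qquad d_\phi(z,\zeta)^2\lesssim D+h^2.\tag{13}$$

Since $z(x+p)\ge z(x)+p\cdot T_zx$ and $\zeta$ is $M$-smooth, $e$ satisfies the hypothesis of Proposition 3.1(b) with $\ell=|T_z-\nabla\zeta|$. In the balanced case $m=0$. In the unbalanced case $m\int e\le\varepsilon\|e\|^2+E/\varepsilon$. Therefore (13) gives
$$G+D\le C\varepsilon D+C(E+h^2)/\varepsilon .$$
Fixing $\varepsilon$ small, we obtain
$$G+D/2\le C_1(E+h^2).$$

Put $c=1/(4C_1)$. Proposition 3.1(a), with $S_0=\nabla\zeta^*$ and a new parameter $\varepsilon'$, gives
$$J(z_+)-J(\zeta)\le G-c\tau(G+D/2)+C\tau\varepsilon'D+C\tau h^2/\varepsilon'$$
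when $\tau$ is at most a small multiple of $\varepsilon'$. Fix $\varepsilon'$ with $C\varepsilon'\le c/4$, and then $\tau_*\le1/(2c)$ accordingly. We get
$$J(z_+)-J(\zeta)+c\tau D/4\le(1-c\tau)G+C_2\tau h^2 .$$
No sign condition on $G$ was used.

Choose $h_*$ such that $C_2h_*^2\le c$. Then $J(z_+)\le(1-c\tau)J(z)+c\tau(J(\zeta)+1)\le A$, so the argument applies to every iterate. Inequality (3) follows from (13), and iterating it gives the last claim. ∎

### 6.6. Corollary 3.4

Apply Theorem 3.3 with $\zeta=\bar z$ and $K$ large enough. This gives the second inequality. For the first, use the one-step inequality of Section 6.5 at $z_k$ with step $\tau_*$, and note that $J(z_+)\ge\min J$.

Now assume that the densities are Hölder continuous. Since $\sigma_{\bar z}=0$, the map $\nabla\bar z^*$ is the periodic Brenier map from $b_{\bar z}\nu$ to $a_{\bar z}\mu$. The weights are positive and Lipschitz by Lemma 6.1, so both measures have positive Hölder densities.

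For such densities, the periodic Brenier potential is $C^2$ and solves the Monge–Ampère equation classically (Cordero-Erausquin, 1999). Its Hessian is then continuous, periodic and positive definite. Hence $\bar z^*$ and $\bar z$ belong to some $C_M$. ∎

### 6.7. Theorem 4.1

**The histograms.** Every cell count is binomial with mean at least $nh^d/B\ge16\log n$. By Chernoff's inequalities and a union bound, all counts lie between half and twice their means with probability at least $1-4/n$. Outside this event, we either run the algorithm under the stated density bounds or return $q$. The latter case contributes $O(1/n)=O(h^2)$ to the risk.

Let $W^2=W_2^2(\hat\mu,\mu)+W_2^2(\hat\nu,\nu)$. We check that $\mathbb E W^2\lesssim h^2$. Let $p$ be the piecewise constant density associated with $\hat\mu$, and let $\bar p=\mathbb Ep\ge1/B$. Both $W_2(\hat\mu,p)$ and $W_2(\mu,\bar p)$ are at most $\sqrt d\,h$. By Peyre (2018),
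$$W_2^2(p,\bar p)\le4B\|p-\bar p\|_{\dot H^{-1}}^2 .$$
Each Fourier coefficient of $p$ has variance at most $1/n$, and $\mathbb E\|p-\bar p\|_{L^2}^2\le1/(nh^d)$. For $d\ge2$, this gives
$$\mathbb E\|p-\bar p\|_{\dot H^{-1}}^2\lesssim\frac1n\sum_{0<|j|\le1/h}|j|^{-2}+\frac{h^2}{nh^d}\lesssim h^2\,\frac{\log n}{nh^d}\lesssim h^2 .$$
The same argument applies to $\nu$.

**A lower bound on the empirical objective.** Let $\hat J$ be the semi-dual of $(\hat\mu,\hat\nu)$. We claim that every closed grid potential $z$ in a fixed bounded set satisfies
$$\hat J(z)-\hat J(\bar z)\ge-CW^2.\tag{14}$$
Write $\bar a,\bar b$ for the weights of $\bar z$. Let $y$ be distributed according to the finite measure $\bar b\nu$, and put $x=\nabla\bar z^*(y)$. Then $x$ is distributed according to $\bar a\mu$. Move $x$ and $y$ to grid points $x'$ and $y'$ using the conditional laws of optimal couplings of $(\mu,\hat\mu)$ and $(\nu,\hat\nu)$, choosing nearest lifts. Let $\pi$ be the resulting measure of $(x',y')$.

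Its marginals on the torus are $a'\hat\mu$ and $b'\hat\nu$, where $a'$ and $b'$ are conditional averages of $\bar a$ and $\bar b$ under these couplings. As the weights are Lipschitz,
$$\|a'-\bar a\|_{\hat\mu}^2+\|b'-\bar b\|_{\hat\nu}^2\lesssim W^2 ,$$
and the left-hand side vanishes in the balanced case.

With $H$ computed for $(\hat\mu,\hat\nu)$, we have
$$\hat J(z)-\hat J(\bar z)=\langle z-\bar z,\bar a\hat\mu\rangle+\langle z^*-\bar z^*,\bar b\hat\nu\rangle+H(z,\bar z).$$
By Young's inequality, replacing $(\bar a,\bar b)$ by $(a',b')$ costs at most $H(z,\bar z)+CW^2$. Hence
$$\hat J(z)-\hat J(\bar z)\ge\int(\Gamma_z-\Gamma_{\bar z})\,d\pi-CW^2 .$$
We have $\Gamma_z\ge0$, and
$$\Gamma_{\bar z}(x',y')\le\tfrac M2|x'-\nabla\bar z^*(y')|^2\lesssim|x-x'|^2+|y-y'|^2 .$$
This proves (14).

**Conclusion.** When the algorithm is run, apply Theorem 3.3 with $2B$ in place of $B$, with $\zeta=\bar z$ and with $\tau=\tau_*$. This is allowed for large $n$, since $h\le h_*$ and $\bar z-q$ is bounded by Lemma 6.1. For $A$ large enough, $k=\lceil A\log n\rceil$ gives $G_k\le Ch^2$.

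The iterates stay in a bounded set, so (14) gives $G_{k+1}\ge-CW^2$. Inequality (3) then yields $d_\phi(\hat z,\bar z)^2\lesssim h^2+W^2$, and we take expectations.

Binning costs $O(n)$. The steps cost $O(N\log N\log n)=O(n\log n)$, because $N\lesssim n/\log n$. ∎

## 7. Additional results

### 7.1. Cubes

Let $h=0$ and $\Omega=[0,1/2]^d$, and define $\Pi(x)_i=\operatorname{dist}(x_i,\mathbb Z)$. The function $\Pi:\mathbb R^d\to\Omega$ is $1$-Lipschitz and fixes $\Omega$. Extend the densities and $z-q$ from $\Omega$ to the torus by composition with $\Pi$.

For $y\in\Omega$, replacing $x$ by $\Pi(x)$ does not decrease $-(z-q)(x)-|x-y|^2/2$. The conjugates over $\Omega$ and over $\mathbb R^d$ therefore agree on $\Omega$. The residual is invariant under coordinate reflections, so the periodic Poisson equation restricts to the Neumann problem on $\Omega$.

Thus the scheme on $\Omega$ with Neumann conditions is the restriction of the periodic scheme, and the extension multiplies $J$ by $2^d$. It preserves density bounds and Hölder continuity. Our results transfer, with membership in $C_M$ understood for the extended potential.

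For a cell-centered grid on $\Omega$, translate $L$ by $(h/2,\dots,h/2)$. The reflections then act freely on the grid, so maximizers chosen in $\Omega$ extend symmetrically, and the same argument applies. Other cubes follow by rescaling.

### 7.2. The constrained scheme in the unbalanced case

Vacher & Vialard (2023) raised the question of an exponential unbalanced rate for their own constrained scheme. That version has a short answer. Take the Euclidean setting of their Theorem 4.1, assume in addition that the potentials in their class are $M$-smooth, and let $\phi^*$ be as in the unbalanced case of (i).

For $f,g$ in the class, put $u=f-g$ and $\rho=(\nabla g^*)_\#\nu$. Their squared pseudo-norm $\|u\|_g^2$ is bounded by a constant times
$$\|u\|_\mu^2+\|u\|_\rho^2+\|\nabla u\|_\rho^2 .$$
Identity (1) holds in that setting too, and $H(f,g)$ controls $\|u\|_\mu^2+\|f^*-g^*\|_\nu^2$.

At $x=\nabla g^*(y)$, smoothness gives $\Gamma_f(x,y)\ge|\nabla u(x)|^2/(2M)$. We also have $u(x)=\Gamma_f(x,y)-(f^*-g^*)(y)$, where $\Gamma_f(x,y)$ is uniformly bounded, so that $\Gamma_f^2\lesssim\Gamma_f$. Hence $\|f-g\|_g^2\lesssim\Delta_J(f,g)$.

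The reverse inequality is their Corollary 2.5. Their Theorem 9.2 states that such a two-sided bound implies exponential convergence of the variable metric iterates, so the constrained scheme also converges exponentially in the unbalanced case.
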